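# On the necessity of the canonical form in parsimonious families of multivariate distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Families of distributions which are closed under affine transformations and consistent across dimensions are considered, with no assumption on moments or densities. It is shown that, if in a single dimension $d$ such a family has fewer than $d(d+1)$ parameters, then all its members are mixtures of normal distributions with one random scale and at most $d-2$ random location components. In particular, a family with a location vector, a scatter matrix, one further vector and a fixed number of scalar parameters necessarily has the canonical form known for scale mixtures of skew-normal distributions. The smallest families which are also closed under conditioning are then classified. Apart from scale mixtures of normal distributions only six types occur, and they include the extended skew-normal, the extended skew $t$ and the generalized hyperbolic distributions.

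*Key-words:* affine invariance, canonical form, closure under conditioning, generalized hyperbolic distribution, mixtures of normal distributions, Schoenberg's theorem, skew-normal distribution, skew $t$ distribution.

## 1 Introduction

Many parametric families have been proposed for multivariate data which are skewed or heavy-tailed; Babić *et al.* (2019) compare several of them. Among the most widely used are the skew-normal family (Azzalini and Dalla Valle, 1996), its scale mixtures, notably the skew $t$ (Branco and Dey, 2001; Azzalini and Capitanio, 2003), and the generalized hyperbolic family (Barndorff-Nielsen, 1977). They exist in every dimension, they are closed under affine transformations, and they require few more parameters than the normal family.

They also have a common structure. Extending a result of Azzalini and Capitanio (1999), Capitanio (2012) reduced any scale mixture of skew-normal distributions to a canonical form, in which one component carries all the skewness and the others are spherical. She derived from it the Mardia indices and the position of the mode, and related it to the invariant co-ordinates of Tyler *et al.* (2009). Arellano-Valle and Azzalini (2021) observed that these families, and many others, can be written as $\xi+\delta R+SG$, with $G$ normal and $R$, $S$ scalar. Closure under conditioning has been verified case by case: see Blæsild (1981) for the generalized hyperbolic family, Capitanio *et al.* (2003) for the extended skew-normal and Arellano-Valle and Genton (2010) for the extended skew $t$.

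All this work starts from a construction and derives its properties. It leaves open whether some quite different construction could achieve the same properties with the same number of parameters. The converse results known to me assume a specific symmetry from the outset. Thus a consistent family of elliptical distributions consists of scale mixtures of normal distributions (Schoenberg, 1938; Kingman, 1972; Kano, 1994), and Smith (1981) treated sequences invariant under the rotations fixing the vector of ones.

Here no symmetry and no functional form are assumed, and two main results are obtained. Proposition 6 shows that a consistent, affinely closed family with fewer than $d(d+1)$ parameters in some dimension $d$ consists of normal mixtures admitting a canonical form. With fewer than $d(d+1)/2+3d-3$ parameters, only one component of this form can be non-spherical. Proposition 9 concerns families with continuous positive densities which are also closed under conditioning. Unless it consists of scale mixtures of normal distributions, such a family needs at least $d(d+1)/2+2d+1$ parameters when $d\ge5$, and the distributions that can occur at this minimum are listed. It follows that the skew-normal and the skew $t$ are the only skewed members of their class, in dimension three or more, which belong to a minimal family.

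## 2 Consistent families and their symmetry groups

A random vector is *full* if its distribution is not concentrated on an affine hyperplane. The symbols $N,N',N_0,N_1,\ldots$ denote standard normal variables or vectors, independent of each other and of all variables previously introduced.

An $n$-dimensional variate is a *normal mixture of rank at most $m$* if

$$
Y\overset{d}{=}\xi+\Delta R+SG, \tag{1}
$$

where $\Delta$ is an $n\times m$ matrix, $(R,S)$ has an arbitrary distribution on $\mathbb R^m\times[0,\infty)$, and $G\sim N_n(0,\Psi)$ is independent of $(R,S)$. The matrix $\Psi$ may be singular. Rank zero gives the scale mixtures of normal distributions, while $m=1$ and $R=S|N|$ give the scale mixtures of skew-normal distributions.

Suppose that $Y$ is full and $n>m$. Then $\Psi$ is positive definite on any $(n-m)$-dimensional subspace $L$ of the kernel of $\Delta^\top$. Let the first $m$ columns of $H$ span the $\Psi$-orthogonal complement of $L$, and let the others be a $\Psi$-orthonormal basis of $L$. Then

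$$
Y^*=H^\top(Y-\xi)\overset{d}{=}(X,SN_1,\ldots,SN_{n-m}),\qquad X\in\mathbb R^m. \tag{2}
$$

This will be called a *canonical form* of $Y$. For scale mixtures of skew-normal distributions it is, up to the scale of $X$, that of Capitanio (2012).

**Definition 1.** A *consistent family* $\mathcal F$ is a sequence of sets $\mathcal F_d$ of full distributions on $\mathbb R^d$, $d\ge1$, such that:

- (a) if $Y\in\mathcal F_d$, $b\in\mathbb R^k$ and $A$ is a $k\times d$ matrix of rank $k$, then $AY+b\in\mathcal F_k$;
- (b) every member of $\mathcal F_d$ is the distribution of the first $d$ components of some member of $\mathcal F_{d+1}$.

**Definition 2.** The *number of parameters* $\dim\mathcal F_d$ is the supremum of the integers $k$ for which there is a one-to-one, weakly continuous map from $[0,1]^k$ into $\mathcal F_d$.

This never exceeds the usual count. Precisely, suppose that $\mathcal F_d$ is a countable union of images of compact subsets of $\mathbb R^p$, under maps which are either continuous and one-to-one, or Lipschitz in total variation. Then $\dim\mathcal F_d\le p$, by the sum theorem and the fact that topological dimension is at most Hausdorff dimension (Hurewicz and Wallman, 1941, Chapters III and VII).

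Let $\mathcal G(Y)$ be the group of invertible affine maps $g$ such that $gY\overset{d}{=}Y$. If $Y$ is full, $\mathcal G(Y)$ is compact (Billingsley, 1966). It is therefore a Lie group, it fixes a point and an inner product, and it is infinite exactly when its dimension is positive.

**Proposition 1.**

- (i) *If $Y\in\mathcal F_d$, then $\dim\mathcal F_d\ge d(d+1)-\dim\mathcal G(Y)$.*
- (ii) *If $Y_n$ converges in law to a full vector $Y$, then for large $n$ the vector $Y_n$ is full and $\dim\mathcal G(Y_n)\le\dim\mathcal G(Y)$.*

*Proof.* (i) The affine group has dimension $d(d+1)$. Its quotient by $\mathcal G(Y)$ is a manifold, which $g\mapsto gY$ maps continuously and injectively into $\mathcal F_d$.

(ii) Relations $a_n^\top Y_n=b_n$ with $|a_n|^2+b_n^2=1$ would pass to the limit along a subsequence, so $Y_n$ is eventually full. Suppose that infinitely many $\mathcal G(Y_n)$ have dimension $k$. A subsequence of their Lie algebras converges to a $k$-dimensional linear space. Each element $K$ of this space is a limit of elements $K_n$ with $e^{tK_n}Y_n\overset{d}{=}Y_n$, so that $e^{tK}Y\overset{d}{=}Y$ for all $t$. Hence $k\le\dim\mathcal G(Y)$. QED

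A family with few parameters thus has members with large symmetry groups. Nothing is known in advance about the nature of these groups, or about how they vary from one member to another.

## 3 The canonical form of a parsimonious family

In this section $Y=(Y_1,Y_2,\ldots)$ is an infinite sequence whose initial segments are all full, and $\mathcal V$ is the linear span of $1,Y_1,Y_2,\ldots$. A vector with $k$ components in $\mathcal V$ is called a *$k$-tuple from $\mathcal V$*. The variable $S$ of (1) is constructed first, and $R$ afterwards.

### 3.1 The scale variable

The following result takes the place of a moment condition.

**Proposition 2.** *Suppose that, for some $d$, every full $d$-tuple from $\mathcal V$ has an infinite symmetry group. Then the set*
$$B_\varepsilon=\{X\in\mathcal V:\mathrm{pr}(|X|>1)\le\varepsilon\}$$
*is tight for some $\varepsilon>0$.*

*Proof.* Assume that no $B_\varepsilon$ is tight. We show by induction that for every $k$ there is a full $k$-tuple with a finite group. For $k=1$ take $Y_1$. Let $U$ be such a $k$-tuple.

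Since $B_{1/n}$ is not tight, there is $\eta_n>0$ such that, for every $M$, some $X\in B_{1/n}$ has $\mathrm{pr}(|X|>M)\ge\eta_n$. Choose $t_n\ge1$ with $\mathrm{pr}(|U|>t_n)<\eta_n/2$, take $M=n^2t_n$, and put $X_n=X/n$. Then $X_n\to0$ in probability, while $\mathrm{pr}(|X_n|>nt_n)\ge\eta_n$.

The vector $(U,X_n)$ is full for large $n$. Otherwise $X_n=a_n^\top U+b_n$ along a subsequence, and $(a_n,b_n)\to0$ because $U$ is full. This is impossible, since the events $|X_n|>nt_n$ and $|U|\le t_n$ occur together with positive probability.

Suppose that $\mathcal G(U,X_n)$ is infinite for all large $n$. Along a subsequence, unit vectors $K_n$ of the Lie algebras converge to some $K\ne0$. Fix $t$, and write the first $k$ components of $e^{tK_n}(u,x)$ as $A_nu+b_n+c_nx$. The coefficients converge, and $A_nU+b_n+c_nX_n\overset{d}{=}U$. Hence the events

$$
|X_n|>nt_n,\qquad |U|\le t_n,\qquad |A_nU+b_n+c_nX_n|\le t_n
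$$

occur together with positive probability. This gives $|c_n|\le(1+\|A_n\|+|b_n|)/n\to0$.

The limit $e^{tK}$ preserves the distribution of $(U,0)$, so it has the form $(u,x)\mapsto(hu,\gamma x)$ with $h\in\mathcal G(U)$. Determinants in a compact group have modulus one, whence $\gamma=\pm1$. Thus $e^{tK}$ lies in a fixed finite set for all $t$, contradicting $K\neq0$. Some $(U,X_n)$ is therefore full with a finite group. QED

The next proof combines two known devices: the passage to a conditionally independent limit of a subsequence (Aldous, 1977), and the second moment argument for random projections (Diaconis and Freedman, 1984; Dümbgen and Del Conte-Zerial, 2013).

**Proposition 3.** *If some $B_\varepsilon$ is tight, there is a variable $S\ge0$, defined jointly with $Y$ and with $\mathrm{pr}(S>0)>0$, having the following property. For every $k$, the vector $(Y,SN_1,\ldots,SN_k)$ is a limit in law of vectors $(Y,X^{(n)})$, where the $X^{(n)}$ are $k$-tuples from $\mathcal V$.*

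*Proof.* Call a vector $Z$ *accessible* if $(Y,Z)$ is a limit in law of this kind. Accessibility is preserved by linear maps and by limits in law taken jointly with $Y$. The accessible scalars with $\mathrm{pr}(|Z|\ge1)<\varepsilon$ are limits in law of elements of $B_\varepsilon$, so they form a tight set.

*Step 1.* Give $\mathcal V$ the metric $E\min(1,|X-X'|)$. By Riesz's theorem, no neighbourhood of zero in an infinite-dimensional Hausdorff topological vector space is totally bounded. Hence $B_\varepsilon$ contains a sequence $X_n$ whose mutual distances are bounded away from zero.

A tight sequence has a stably convergent subsequence (Aldous and Eagleson, 1978). We may thus assume that there is a random probability measure $\mu$, a function of $Y$, such that
$$E\{Wf(X_n)\}\to E\Big\{W\int f\,d\mu\Big\}$$
for all bounded measurable functions $W$ of $Y$ and bounded continuous $f$.

Given $Y$, let $T_1,T_2,\ldots$ be independent with distribution $\mu$. Letting the indices in $(X_{n_1},\ldots,X_{n_k})$ tend to infinity one at a time, we see that $(T_1,\ldots,T_k)$ is accessible and that $\mathrm{pr}(T_1\ne T_2)>0$. Put $Z_i=T_{2i}-T_{2i-1}$. The distribution of $(Z_1,\ldots,Z_n)$ is invariant under permutations and sign changes.

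*Step 2.* Fix $\eta>0$ smaller than both $\varepsilon/4$ and $\mathrm{pr}(Z_1\neq0)$. Dividing $(Z_1,\ldots,Z_n)$ by a quantile of its norm gives an accessible vector $W_n$ with
$$\mathrm{pr}(|W_n|>1)\le\eta\le\mathrm{pr}(|W_n|\ge1).$$
Choose $c$ with $\mathrm{pr}(|N_1|\ge c)\le\eta$. By Markov's inequality, the set
$$E_n=\{\gamma\in\mathbb R^n:\mathrm{pr}(|\gamma^\top W_n|\ge c)<\varepsilon\}$$
has standard normal measure at least $1/2$. The variables $\gamma^\top W_n$, for $\gamma\in E_n$ and $n\ge1$, form a tight set. If $|w|>10M$, the set $\{\gamma:|\gamma^\top w|\le M\}$ has normal measure less than $1/4$. Fubini's theorem then yields

$$
\tfrac14\,\mathrm{pr}(|W_n|>10M)\le\sup_{\gamma\in E_n}\mathrm{pr}(|\gamma^\top W_n|>M).
$$

Hence $|W_n|$ is tight. Along a subsequence $(Y,|W_n|)$ converges in law to some $(Y,S)$, with $\mathrm{pr}(S\ge1)\ge\eta$.

*Step 3.* Let $(Y',W_n')$ be an independent copy of $(Y,W_n)$. By the invariance in Step 1, the squared cosine between $W_n$ and $W_n'$, taken as zero if either vanishes, has mean at most $1/n$. Therefore $W_n^\top W_n'\to0$ in probability.

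Let $\Gamma$ be an independent $k\times n$ matrix of standard normal variables. For finitely supported $u$ and $t\in\mathbb R^k$, put
$$\Phi_n=E\{\exp(iu^\top Y+it^\top\Gamma W_n)\mid\Gamma\},\qquad \Phi=E\exp(iu^\top Y-|t|^2S^2/2).$$
Then $E\Phi_n\to\Phi$, and

$$
E|\Phi_n|^2=E\exp\{iu^\top(Y-Y')-|t|^2|W_n-W_n'|^2/2\}\to|\Phi|^2 .
$$

Integrate $|\Phi_n-\Phi|^2$ over $(u,t)\in\mathbb R^{l+k}$ against a normal density, and sum over $l$ with weights $2^{-l}$. The mean of the result tends to zero. There are therefore non-random matrices $\Gamma_n$ for which, along a subsequence, $\Phi_n\to\Phi$ almost everywhere on each $\mathbb R^{l+k}$. Thus $(Y,\Gamma_nW_n)$ converges in law to $(Y,SN_1,\ldots,SN_k)$. QED

### 3.2 Normal directions and rigid variates

Let $S\ge0$ satisfy $\mathrm{pr}(S>0)>0$, and let $U\in\mathbb R^k$ be defined jointly with $S$. Uniqueness of Fourier and Laplace transforms shows that

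$$
\text{the distribution of }(U,SN_1)\text{ determines that of }(U,S). \tag{3}
$$

Write $\varphi(t\mid S)$ for the conditional characteristic function of $U$.

**Definition 3.** A vector $w\ne0$ is a *normal direction* of $U$ if there are constants $c\in\mathbb R$ and $\mu\in\mathbb R^k$ such that, almost surely,

$$
\varphi(t+uw\mid S)=\varphi(t\mid S)\exp\{icu-S^2(u\,\mu^\top t+u^2\mu^\top w/2)\}\qquad(t\in\mathbb R^k,\ u\in\mathbb R). \tag{4}
$$

The variate $U$ is *rigid* if it has no normal direction and only finitely many invertible affine maps $h$ satisfy $(hU,S)\overset{d}{=}(U,S)$. The empty vector is regarded as rigid.

The existence of a normal direction is unaffected by invertible affine maps. Moreover $U$ and $U+SC^{1/2}N$ have the same normal directions for every positive semidefinite $C$, since the added term only changes $\mu$ into $\mu+Cw$. A normal direction exists if $U$ is not full, and also if $U=(U',U_k)$ with $(U',U_k,S)\overset{d}{=}(U',SN_0,S)$.

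Conversely, suppose that (4) holds, and put $Z=w^\top U-c$ and $\sigma^2=\mu^\top w$. Taking $t=0$ shows that $\sigma^2\ge0$, and that $Z=0$ when $\sigma=0$. When $\sigma>0$, put $\kappa=\mu/\sigma^2$ and apply (4) at the point $t-(\kappa^\top t)w$, which is orthogonal to $\mu$. This gives

$$
(U-\kappa Z,\,Z,\,S)\overset{d}{=}(U-\kappa Z,\,\sigma SN_0,\,S). \tag{5}
$$

**Proposition 4.**

- (i) *If $U$ is full and $l\ge1$, then $\dim\mathcal G(U,SN_1,\ldots,SN_l)\ge\binom l2$, with equality if and only if $U$ is rigid.*
- (ii) *If $(U_n,S_n)$ converges in law to $(U,S)$ and $U$ is rigid, then $U_n$ is rigid relative to $S_n$ for large $n$.*
- (iii) *If $U$ is rigid, $X$ is scalar and $(U,X)$ has no normal direction, then $(U,\tau X+SN_0)$ is rigid for small $\tau>0$.*

*Proof.* (i) The vector in question is full, and its group $\mathcal G$ contains the orthogonal group $O(l)$ acting on the last $l$ components. If $U$ has a normal direction, then $\sigma>0$ and by (5) $\mathcal G$ contains a copy of $O(l+1)$. If infinitely many maps $h$ preserve the distribution of $(U,S)$, they form a compact group of positive dimension which commutes with $O(l)$. In both cases the inequality is strict.

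Suppose now that it is strict. The group $\mathcal G$ contains $J(u,z)=(u,-z)$. Hence its fixed point has $z=0$, and the two blocks are orthogonal for its invariant inner product. After an affine transformation of $U$ we may thus assume $\mathcal G\subset O(k+l)$.

Conjugation by $J$ splits the Lie algebra into block-diagonal and off-diagonal parts. It therefore contains either a non-zero element acting on $u$ alone, or a non-zero off-diagonal element. In the first case (3) shows that $U$ is not rigid.

In the second case, subtract from that element its conjugate by the sign change of a suitable $z_i$. The result generates the rotations of the plane spanned by the $z_i$ axis and a direction of $\mathbb R^k$, which we may take to be the last axis. So $(U',U_k,SN_i)$ is invariant under rotations of its last two components. Its characteristic function at $(t,u,z)$ equals that at $(t,0,(u^2+z^2)^{1/2})$, namely
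$$E\exp\{it^\top U'-S^2(u^2+z^2)/2\}.$$
By (3), $(U',U_k,S)\overset{d}{=}(U',SN_0,S)$, and $U$ has a normal direction.

(ii) This follows from (i) with $l=1$ and Proposition 1(ii).

(iii) By the remarks after Definition 3, the vector has no normal direction. As $\tau\to0$ it converges to $(U,SN_0)$, whose group is finite by (i). By Proposition 1(ii) its own group is finite for small $\tau$. QED

### 3.3 The mixture representation

**Proposition 5.** *Let $0\le m\le d-2$. The following statements are equivalent.*

- (i) *Every full $d$-tuple from $\mathcal V$ has a symmetry group of dimension greater than $\binom{d-m-1}{2}$.*
- (ii) *The sequence $Y$ is distributed as $(\xi_i+\delta_i^\top R+SG_i)_{i\ge1}$, where $R\in\mathbb R^m$, $S\ge0$, and $(G_i)$ is a centred Gaussian sequence independent of $(R,S)$.*

*Proof.* Under (ii), the canonical form (2) shows that each group contains a copy of $O(d-m)$, which gives (i).

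Assume (i), and take $S$ from Propositions 2 and 3. Say that a sequence $T$, defined jointly with $S$, has *property $P_j$* if no $j$-dimensional vector of the form $AT+b+SBN$ is rigid. Here $A$ and $B$ are matrices, and $A$ involves finitely many terms of $T$. By Proposition 4(ii), this property is preserved under limits in law of $(T,S)$.

*Step 1.* The sequence $Y$ has property $P_{m+1}$. For suppose that $U=AY+b+SBN$ is rigid and of dimension $m+1$. Then $(U,SN_1,\ldots,SN_{d-m-1})$ is full, and its group has dimension $\binom{d-m-1}2$ by Proposition 4(i). By Proposition 3 it is a limit in law of $d$-tuples from $\mathcal V$. Proposition 1(ii) now contradicts (i).

Let $j\le m$ be the least non-negative integer for which $Y$ has property $P_{j+1}$. Fix a rigid $j$-dimensional vector $U=AY+b+SBN$.

*Step 2.* We remove from $U$ as much normal noise as possible. Let $\mathcal C$ be the set of pairs formed by a joint distribution of $(R,Y,S)$, with $R\in\mathbb R^j$, and a positive semidefinite matrix $C$, such that:

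- $(Y,S)$ has its given distribution;
- $(R,Y)$ has property $P_{j+1}$;
- $(R+SC^{1/2}N',S)\overset{d}{=}(U,S)$.

This set is closed, and it contains the choice $R=U$, $C=0$. On $\mathcal C$ we have
$$|E\exp(it^\top U)|\le E\exp(-S^2t^\top Ct/2).$$
If $C$ were unbounded, we could let $t\to0$ with $t^\top Ct\to\infty$ and obtain $\mathrm{pr}(S=0)=1$. So $C$ is bounded, and consequently $R$ is tight. Hence $\mathcal C$ is compact, and we choose an element which maximizes the trace of $C$.

*Step 3.* Let $X\in\mathcal V$. The vector $R^+=R+SC^{1/2}N'$ is rigid. By Proposition 4(iii) and property $P_{j+1}$, the vector $(R^+,X)$ has a normal direction $w$, which is then a normal direction of $(R,X)$. The last entry of $w$ is not zero, since otherwise $R^+$ would have a normal direction. After rescaling $w$, the variable $Z$ in (5) is therefore
$$Z=X-c_X-\beta_X^\top R.$$

Suppose that the corresponding $\sigma_X$ is positive. Let $\kappa_0$ consist of the first $j$ entries of $\kappa$, and put $R'=R-\kappa_0Z$. By (5),
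$$(R,S)\overset{d}{=}(R'+\sigma_XSN_0\kappa_0,\,S).$$
Since $R'$ is an affine function of $(R,Y)$, the sequence $(R',Y)$ has property $P_{j+1}$. So $R'$ and $C+\sigma_X^2\kappa_0\kappa_0^\top$ define an element of $\mathcal C$, and maximality forces $\kappa_0=0$. If instead $\sigma_X=0$, then $Z=0$. In either case

$$
X\mid(R,S)\ \sim\ N(c_X+\beta_X^\top R,\ \sigma_X^2S^2).
$$

Applied to $Y_i$ and to $Y_i+Y_k$, this shows that $Y$ has conditional means $\xi_i+\delta_i^\top R$ and conditional covariances $S^2\Psi_{ik}$, with constant coefficients. Applied to all rational linear combinations, it shows that $Y$ is conditionally Gaussian. Appending $m-j$ zeros to $R$ gives (ii). QED

For $m=d-2$, condition (i) only says that the groups are infinite. Schoenberg's theorem is contained in the case $d=2$, $m=0$. A geometric relative of the proposition is the question of Bor *et al.* (2021) whether a convex body whose sections are affine bodies of revolution is itself of this kind; Zawalski (2023) treats smooth symmetric bodies. In that question the ambient dimension is finite, but the type of symmetry is prescribed.

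The first main result now follows.

**Proposition 6.** *Let $\mathcal F$ be a consistent family. Suppose that, for one pair of integers with $0\le m\le d-2$,*

$$
\dim\mathcal F_d<\frac{d(d+1)}2+(m+2)d-\binom{m+2}2. \tag{6}
$$

*Then every member of $\mathcal F$, in every dimension $n$, is a normal mixture of rank at most $m$, and for $n>m$ it has the canonical form (2). In particular this holds with $m=d-2$ if $\dim\mathcal F_d<d(d+1)$.*

*Proof.* By Definition 1(b) and Kolmogorov's theorem, the member is an initial segment of a sequence $Y$ whose initial segments all belong to $\mathcal F$. Every full $d$-tuple from $\mathcal V$ lies in $\mathcal F_d$. The right-hand side of (6) equals $d(d+1)-\binom{d-m-1}2$, so Proposition 1(i) gives condition (i) of Proposition 5. QED

A family with $d(d+1)/2+2d+O(1)$ parameters satisfies (6) with $m=1$ for large $d$. Its members therefore have the form $\xi+\delta R+SG$, however the family was constructed. By the symmetry of (2), all affine equivariant location functionals then lie on one line, and all scatter functionals are diagonal in the canonical co-ordinates. The alignment of mode and mean and the link with invariant co-ordinates, found by Capitanio (2012), thus follow from consistency and parsimony alone.

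The bound $d(d+1)$ is sharp to leading order. The mixtures $\frac12N_d(\xi,\Omega_1)+\frac12N_d(\xi,\Omega_2)$ form a consistent family with $d(d+2)$ parameters. When $\Omega_1^{-1}\Omega_2$ has distinct eigenvalues the symmetry group is finite, so there is no representation of rank at most $d-2$. Nor can Definition 1(b) be dropped, as the uniform distributions on ellipsoids and their marginals show.

## 4 Families closed under conditioning

**Definition 4.** A consistent family is *closed under conditioning* if its members have continuous positive densities, and all their conditional densities $f(y',y'')/f(y'')$ belong to the family.

Put
$$D_d=\frac{d(d+1)}2+2d+1,$$
which is the number of parameters of the extended skew-normal family. For $d\ge5$, the condition $\dim\mathcal F_d\le D_d$ implies (6) with $m=1$. It remains to find the possible distributions of the scalar pair $(R,S)$.

Call $R$ *reduced* if $(R,S)$ is not distributed as $(R'+cSN,S)$ for any $c>0$. For any $R$, the values $c\ge0$ admitting such a representation form a compact set, by the argument of Step 2 in Proposition 5. The largest of them gives a reduced $R'$, and the distribution of $(R',S)$ is determined by that of $(R,S)$. The removed term can be absorbed into $SG$, so $R$ can always be taken reduced in (1).

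### 4.1 Differential identities for the mixing distribution

Write $V=S^2$, and consider on $\mathbb R\times(0,\infty)$ the eight-dimensional space of operators

$$
\mathcal Lf=a\,vf_{rr}+(b_1r+b_0)f_r+c\,vf_v+\{p(r)/v+h\}f, \tag{7}
$$

where the coefficients are real and $p$ is a polynomial of degree at most two. Let $\mathcal A$ be the subspace of those satisfying $E\{\mathcal Lf(R,V)\}=0$ for all smooth $f$ with compact support. The use of such operators to recognize finite-dimensional sets of conditional distributions recalls the estimation algebras of filtering theory (Brockett, 1981).

Let $M=v^i\exp\{q(r)/(2v)\}$, with $q$ of degree at most two. The map $\mathcal L\mapsto M^{-1}\mathcal LM$ replaces $\partial_r$ by $\partial_r+q'/(2v)$, and $v\partial_v$ by $v\partial_v+i-q/(2v)$. It is therefore a linear bijection of the space (7), which leaves $c$ unchanged. It carries the identities satisfied by a measure $\pi$ into those satisfied by $M\pi$. Affine changes of $r$ and rescalings of $v$ also preserve the space (7).

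**Proposition 7.** *Let $\mathcal F$ be closed under conditioning and contain all initial segments of $(\xi_i+\delta_iR+SG_i)_{i\ge1}$. Suppose that some $\delta_i\neq0$, and that $R$ is scalar, reduced and not constant. Then $S>0$ almost surely, and for every $d\ge3$*
$$\dim\mathcal F_d\ge D_d+2-\dim\mathcal A.$$

*Proof.* The first two terms have a joint density and lie on a fixed line when $S=0$. Hence $S>0$. Let $\pi$ be the distribution of $(R,V)$.

*Step 1.* A long initial segment has canonical form $(R+c_0SN_0,SN_1,SN_2,\ldots)$ for some $c_0\ge0$. If $c_1^2,c_2^2>2c_0^2$, the matrix $\mathrm{diag}(c_1^2,c_2^2)-c_0^2\mathbf 1\mathbf 1^\top$ is positive definite. A linear transformation therefore shows that

$$
(R+c_1SN,\ SN_1,\ldots,SN_{d-1},\ R+c_2SN',\ SN_d)\in\mathcal F_{d+2}.
$$

Condition on the last two components being equal to $(y,z)$, with $z\ne0$. At such points the mixture integrals for the joint and marginal densities are continuous, by bounded convergence, so Bayes' formula applies. The conditional distribution is that of the first $d$ components with $(R,V)$ replaced by a pair $(R_q,V_q)$ having distribution

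$$
\pi_q\propto v^{-1}\exp\{-q(r)/(2v)\}\,\pi,\qquad q(r)=(r-y)^2/c_2^2+z^2 .
$$

These polynomials $q$ fill an open set of dimension three. Define
$$S_\theta^2=\theta_1V_q,\qquad X_\theta=\theta_2R_q+\theta_3+\theta_4^{1/2}S_\theta N,\qquad\theta=(\theta_1,\ldots,\theta_4,q).$$
Fix $\theta^0=(1,1,0,\gamma,q_0)$ with $\gamma>2c_0^2$. For $\theta$ in a neighbourhood of $\theta^0$ in $\mathbb R^7$ we have
$$Y_\theta=(X_\theta,S_\theta N_1,\ldots,S_\theta N_{d-1})\in\mathcal F_d .$$

Each $X_\theta$ is rigid. Otherwise $R_q$, given $V_q=v$, would be $N(b,\sigma^2v)$ for constants $b$ and $\sigma$. Then either $R$ would be constant, or its conditional density would be proportional to $\exp\{-\tilde q(r)/(2v)\}$ for a fixed quadratic $\tilde q$, and $R$ would not be reduced. By Proposition 4(i), the identity component of $\mathcal G(Y_\theta)$ is $SO(d-1)$.

*Step 2.* For real $u$ and smooth $g$ with compact support in $(0,\infty)$, put
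$$F_{u,g}(\theta)=E\{\exp(iuX_\theta)\,g(S_\theta^2)\}.$$
This function is smooth in $\theta$, because $q(r)/(1+r^2)$ is bounded away from zero, locally uniformly in $q$.

Let $f(r,v)=\exp(iur-u^2\gamma v/2)g(v)$. At $\theta^0$, the derivatives of $F_{u,g}$ in $\theta_1,\ldots,\theta_4$ are the $\pi_{q_0}$-integrals of
$$vf_v,\qquad rf_r,\qquad f_r,\qquad vf_{rr}/2 .$$
The derivative in a direction $\dot q$ is the integral of $\{h-\dot q(r)/(2v)\}f$, where the constant $h$ depends linearly on $\dot q$ and not on $f$.

Let $k$ be the dimension of the space of directions in which all the $F_{u,g}$ have zero derivative at $\theta^0$. We obtain $k$ independent operators (7) such that $\int\mathcal Lf\,d\pi_{q_0}=0$ for all $f$ of the form $e^{iur}g(v)$. Fourier inversion in $r$ extends this to all smooth $f$ with compact support. Conjugation by $M$ transfers these identities to $\pi$, so $k\le\dim\mathcal A$.

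On the other hand, $7-k$ of the real and imaginary parts of the $F_{u,g}$ have independent gradients. Hence there is a cube $\Theta$ of dimension $7-k$ on which the distribution of $(X_\theta,S_\theta)$ is a continuous one-to-one function of $\theta$.

*Step 3.* An affine map which normalizes $SO(d-1)$ preserves its fixed line, the invariant complementary subspace, and the invariant inner product on that subspace up to a factor. The normalizer is therefore the group $\mathcal H$ of maps
$$(x,z)\mapsto(\alpha x+\beta,\ \rho Oz),\qquad \alpha\ne0,\quad\rho>0,\quad O\in O(d-1),$$
and it has dimension $\binom{d-1}2+3$.

Take a cube of dimension $d(d+1)-\dim\mathcal H=D_d-5$ in the affine group which meets each left coset of $\mathcal H$ at most once. Suppose that $gY_\theta\overset{d}{=}g'Y_{\theta'}$, with $g,g'$ in this cube and $\theta,\theta'\in\Theta$. By Step 1, $g^{-1}g'\in\mathcal H$, so $g=g'$. Then $\theta=\theta'$ by (3). Hence $\dim\mathcal F_d\ge(D_d-5)+(7-k)$. QED

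### 4.2 The six types of mixing distribution

Consider the distributions of $(R,S)$ which are proportional to

$$
\exp\{-q(r)/(2s^2)\}\,\lambda(dr,ds), \tag{8}
$$

where $q$ is a polynomial of degree at most two and $\lambda$ is one of the measures in the table. Here $j$ is real, $k>-1$, and $w(r)$ takes a constant value $w_+\ge0$ for $r>0$ and a constant value $w_-\ge0$ for $r<0$.

| Type | Measure $\lambda$ | Familiar cases of $\xi+\delta R+SG$ |
|---|---|---|
| I | concentrated on two points | mixture of two normals with proportional covariance matrices |
| II | $w(r)\lvert r\rvert^k\,dr$ on $s=1$ | extended skew-normal ($k=0$, $w_-=0$) |
| III | $w(r)\lvert r\rvert^ks^j\,dr\,ds$ | extended skew $t$ ($k=0$, $w_-=0$) |
| IV | $w(r)s^j\,ds$ on $r=\pm1$ | mixture of two $t$ distributions with equal degrees of freedom and proportional scatter matrices |
| V | $w(r)s^j\,ds$ on $r=\pm s$ | non-central $t$ ($w_-=0$, $q$ constant) |
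| VI | $s^j\,ds$ on $r=s^2$ | generalized hyperbolic |

**Proposition 8.** *Let $S>0$, and let $R$ be reduced and not constant. Then $\dim\mathcal A\le2$. If $\dim\mathcal A=2$ then, after an affine transformation of $R$ and a rescaling of $S$, the distribution of $(R,S)$ has the form (8).*

*Proof.* Consider first an element of $\mathcal A$ with $c=0$. Use test functions which are products of a function of $r$ and a function of $v$. For almost every value $v$ of $V$, the conditional distribution $\pi_v$ of $R$ is then a weak solution of

$$
av\,\pi_v''-\{(b_1r+b_0)\pi_v\}'+\{p(r)/v+h\}\pi_v=0. \tag{9}
$$

*Step 1: if $c=0$, then $a=0$.* Suppose that $a=1$. Then $\pi_v$ is a smooth function, and it is positive, since a zero would be a double zero. Writing $\pi_v=y\exp\{(b_1r^2/2+b_0r)/(2v)\}$ turns (9) into

$$
y''=\{\tilde p(r)/v^2+(b_1/2-h)/v\}\,y,\qquad\tilde p(r)=(b_1r+b_0)^2/4-p(r).
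$$

Since $y$ has no zeros, Sturm's comparison theorem shows that the coefficient of $y$ cannot be a negative constant, nor tend to $-\infty$ in either direction. Two possibilities remain.

If $\tilde p$ is constant, then $y$ is a combination of two functions $e^{\pm\omega r}$ with non-negative coefficients.

Otherwise $\tilde p(r)=\rho^2(r-r_0)^2+\text{constant}$, with $\rho>0$. In the variable $z=(2\rho/v)^{1/2}(r-r_0)$ we obtain Weber's equation $y''=(z^2/4+\alpha)y$, where $\alpha$ depends on $v$. For every test function $\psi$,
$$\int\{\psi'^2+(z^2/4+\alpha)\psi^2\}\,dz=\int y^2\{(\psi/y)'\}^2\,dz\ge0,$$
and approximating $\psi=e^{-z^2/4}$ gives $\alpha\ge-1/2$. If $\alpha=-1/2$, a basis of solutions is $e^{-z^2/4}$ and $e^{-z^2/4}\int_0^ze^{x^2/2}dx$, so $y$ is a multiple of the first. If $\alpha>-1/2$, a basis is
$$e^{-z^2/4}\int_0^\infty x^{\alpha-1/2}e^{\pm zx-x^2/2}\,dx$$
(Olver *et al.*, 2010, formula 12.5.1). The ratio of these two functions ranges over $(0,\infty)$, so $y$ has non-negative coefficients in this basis.

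In every case
$$\pi_v(r)=\exp\{-\kappa r^2/(2v)\}\int e^{rx}\,m_v(dx),$$
where $m_v$ is a positive measure and $\kappa$ does not depend on $v$. Integrability requires $\kappa>0$. Thus $\pi_v$ is a mixture of normal densities of variance $v/\kappa$, and $R$ is not reduced.

*Step 2: if $c=b_1=0$, then $b_0=0$.* Otherwise (9) gives $b_0\pi_v'=\{p/v+h\}\pi_v$. An integrable solution must be normal with variance proportional to $v$, which is again excluded.

Hence the kernel $\mathcal M$ of the map $\mathcal L\mapsto(b_1,c)$ on $\mathcal A$ consists of multiplication operators. Its elements are the almost sure relations $p(R)+hV=0$.

*Step 3: the case $c=0$, $b_1=1$.* Translate $R$ so that $b_0=0$. Then $(r\pi_v)'=\{p/v+h\}\pi_v$. On the two half-lines

$$
\pi_v(dr)=w_\pm(v)\,|r|^{k(v)}\exp\{-q_1(r)/(2v)\}\,dr,\qquad k(v)=p(0)/v+h-1, \tag{10}
$$

for a fixed $q_1$ of degree at most two. Unless this part vanishes we have $k(v)>-1$, and it solves the equation on the whole line. An atom at zero must therefore be a solution by itself, and this happens only if $k(v)=-1$.

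We now distinguish three cases.

*Case A: $R$ takes two values.* Take them to be $\pm1$, and let $\nu_\pm(dv)=\mathrm{pr}(R=\pm1,V\in dv)$. Use test functions supported near one of the lines $r=\pm1$, and equal near that line to $(r\mp1)^ig(v)$, with $i=2,1,0$ in turn. They give $a=0$, $b_0=b_1=0$ and
$$c\,(v\nu_\pm)'=\{p(\pm1)/v+h\}\nu_\pm .$$

If both $\nu_\pm$ are point masses, then $c=0$ and two independent linear conditions on $(p,h)$ remain. So $\dim\mathcal A=2$, and the distribution is of type I.

Otherwise, $c=0$ forces $h=p(\pm1)=0$, which defines a one-dimensional space. So $\dim\mathcal A\le2$. Equality provides an element with $c=1$, and then $\nu_\pm=w_\pm v^{h-1}\exp\{-p(\pm1)/v\}\,dv$. This is type IV.

*Case B: $R$ is not concentrated on two values, and $\mathcal M\ne0$.* No non-zero polynomial of degree at most two vanishes almost surely at $R$. Hence $\dim\mathcal M=1$ and $V=\ell(R)$, where $\ell$ is a polynomial of degree $n\in\{0,1,2\}$.

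Let $\mathcal L\in\mathcal A$. If $n\ge1$, the test functions $\{v-\ell(r)\}^2g(r,v)$ give $a=0$. The test functions $\{v-\ell(r)\}g(r,v)$ then give, for each $n$, the polynomial identity
$$c\,\ell(r)=(b_1r+b_0)\,\ell'(r).$$
Thus $c=nb_1$, and $\dim\mathcal A\le2$. For $n=0$ we also have $a=0$, by Step 1.

If $\dim\mathcal A=2$, take $b_1=1$ and translate $R$ so that $b_0=0$. Then $r\ell'=n\ell$, and after rescaling $\ell(r)=r^n$. On each half-line where $r^n>0$, the distribution $\nu$ of $R$ satisfies $(r\nu)'=\{p(r)/r^n+h\}\nu$. Integration gives
$$\nu(dr)=w(r)\,|r|^{\beta}\exp\{-q(r)/(2r^n)\}\,dr$$
for some real $\beta$ and some $q$ of degree at most two. There is no atom at zero: for $n\ge1$ because $V>0$, and for $n=0$ by Step 3. The values $n=0,1,2$ give types II, VI and V, respectively.

*Case C: $\mathcal M=0$.* Then $\dim\mathcal A\le2$. If equality holds, there are elements with $(b_1,c)=(1,0)$ and $(0,1)$. The first gives (10). Hence the measure $\tilde\pi=\exp\{q_1/(2v)\}\pi$ equals $|r|^{k(v)}dr\,\nu_\pm(dv)$ on the two quadrants. The measures $\nu_\pm$ are not both zero, because $R$ is not constant.

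After conjugation, the second element gives an identity for $\tilde\pi$ with $c=1$; let $a,b_0,b_1,p,h$ now denote its coefficients. Its adjoint equation, divided by $|r|^{k(v)}$, reads

$$
\Big\{\frac{avk(k-1)}{r^2}-\frac{b_0k}{r}-b_1(k+1)-vk'(v)\log|r|+\frac{p(r)}v+h\Big\}\nu_\pm=(v\nu_\pm)' .
$$

The functions $r^{-2},r^{-1},1,r,r^2,\log|r|$ are linearly independent on each half-line. The logarithmic term gives $k'\nu_\pm=0$. Since $k$ is an affine function of $1/v$, it is constant. Therefore $k>-1$, and by Step 3 there is no mass on $r=0$. The term free of $r$ gives
$$(v\nu_\pm)'=\{p(0)/v+h-b_1(k+1)\}\nu_\pm .$$
So $\nu_\pm=w_\pm v^\beta\exp\{-p(0)/v\}\,dv$ with a common exponent $\beta$. This is type III. QED

The second main result can now be stated.

**Proposition 9.** *Let $\mathcal F$ be a consistent family closed under conditioning, and let $d\ge5$.*

- (i) *If some member of $\mathcal F$ is not a scale mixture of normal distributions, then $\dim\mathcal F_d\ge D_d$.*
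- (ii) *If $\dim\mathcal F_d\le D_d$, then every member of $\mathcal F$, in every dimension, is either a scale mixture of normal distributions or is distributed as $\xi+\delta R+SG$, with $R$ reduced and $(R,S)$ of one of the types I–VI.*
- (iii) *Each measure $\lambda$ in the table generates a consistent family which is closed under conditioning and has at most $D_n$ parameters in each dimension $n$.*

*Proof.* For (i) and (ii) we may assume $\dim\mathcal F_d\le D_d$. As in Proposition 6, any member is an initial segment of a sequence $(\xi_i+\delta_iR+SG_i)$ whose initial segments all lie in $\mathcal F$. Take $R$ reduced. If the member is not a scale mixture of normal distributions, then $R$ is not constant and some $\delta_i\neq0$. Propositions 7 and 8 give
$$2\ge\dim\mathcal A\ge2+D_d-\dim\mathcal F_d\ge2 .$$
Equality throughout gives (i), and Proposition 8 gives (ii).

For (iii), take all distributions $\xi+\delta R+SG$ with $\Psi$ positive definite and mixing distribution proportional to $s^{-i}\exp\{-q(r)/(2s^2)\}\lambda$. Here $q$ is any positive polynomial of degree two, and $i$ is any non-negative integer for which the total mass is finite. By inspection of the table, finiteness does not depend on $q$, holds for large $i$, and persists when $i$ increases. It follows that $(1+R^2)/S^2$ has moments of all orders. The densities are thus continuous and positive, and they are locally Lipschitz in total variation as functions of $(\xi,\delta,\Psi,q)$.

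The family is clearly consistent. Conditioning on $l$ components replaces $i$ by $i+l$ and adds to $q$ a non-negative polynomial of degree at most two; compare Arellano-Valle and Azzalini (2021, Section 2.3). So it is closed under conditioning.

Finally, for each $i$, two of the three coefficients of $q$ are redundant. In type I only the ratio of the two weights matters. In type III both $R$ and $S$ can be rescaled. In each other type one combination of the coefficients has no effect on the mixing distribution, and one rescaling is available. Rescalings are absorbed by $\delta$ and $\Psi$, so one parameter remains besides $(\xi,\delta,\Psi)$. QED

The skew-normal family has $D_d-1$ parameters, and the extended family adds one in order to achieve closure under conditioning. Part (i) shows that no other construction could have avoided this addition.

## 5 The skew-normal and skew $t$ distributions

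Every scale mixture of skew-normal distributions has a canonical form, whatever the distribution of $S$. Closure under conditioning is much more selective.

**Proposition 10.** *Let $Y$ be a scale mixture of skew-normal distributions, of dimension $n\ge3$ and with non-zero shape parameter. The following statements are equivalent.*

- (i) *$Y$ belongs to a consistent family closed under conditioning, with $\dim\mathcal F_d\le D_d$ for some $d\ge5$.*
- (ii) *$Y$ is skew-normal or skew $t$.*

*Proof.* The skew-normal and skew $t$ distributions belong to the families of Proposition 9(iii) of types II and III, with $k=0$, $w_-=0$ and $q(r)=r^2+\nu$. So (ii) implies (i).

Conversely, the first component of the canonical form of $Y$ is
$$X=\delta_*S|N|+(1-\delta_*^2)^{1/2}SN',\qquad0<\delta_*<1 .$$
It is rigid, so the identity component of the group of the canonical form is $SO(n-1)$. In particular $Y$ is not a scale mixture of normal distributions. As in Step 3 of Proposition 7, any two canonical forms of rank one differ by an element of $\mathcal H$. By (3), the reduced pair is therefore unique up to an affine transformation of $R$ and a rescaling of $S$. The variable $S|N|$ is reduced, because it is positive.

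Under (i), the pair $(S|N|,S)$ is thus of one of the six types. Its conditional distributions given $S$ are half-normal, which leaves only types II and III. It also forces one of $w_\pm$ to vanish, $k=0$, and $q$ to have no linear term. In type II the variable $S$ is constant. In type III its density is proportional to $s^{j+1}\exp\{-q(0)/(2s^2)\}$, so that $S^{-2}$ has a gamma distribution. QED

Families with at least $d(d+1)$ parameters in every dimension $d$ are not covered by these results. The example after Proposition 6 shows that several scatter matrices may then appear, and the classification of such families remains open.
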